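\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\RN}{\mathbb{R}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\PP}{\mathbb{P}^1}

\begin{document}

\title{Structured PCA by Determinant Optimisation has Spurious Local Optima Unless It Is an Eigenvalue Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal Component Analysis (PCA) can be performed by maximising a ratio of determinants, and Eftekhari and Hauser showed that this non-convex program has no spurious local optima. They proposed it as a basis for structured PCA. They asked what its landscape becomes under a sparsity constraint, and how the resulting program relates to sparse PCA with orthonormal loadings.

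This paper classifies all data-independent constraints and penalties that keep the landscape free of traps for every dataset. They are exactly those that reduce the program to a generalised eigenvalue problem. Every other choice, including nonnegativity and any non-vacuous sparsity constraint, traps ascent methods on an open set of datasets. No regularity is assumed, and the result holds in every dimension. We also prove a counterpart for all positive symmetric functions, including the trace: a continuous penalty can avoid spurious local optima only if it acts as a linear function of the projector onto the chosen subspace.

Finally, we determine the price of orthogonality in sparse PCA. With $p$ components and $k$ nonzero loadings, orthonormal loadings always recover a fraction $2p/(k+p)$ of the variance explained by the determinant formulation, and this constant is sharp.
\end{abstract}

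\section{Introduction}\label{sec:intro}

Consider a data matrix $A\in\RN^{m\times n}$ whose $m$ centred rows record $n$ features, and set $C=A^*A$, where $A^*$ is the transpose of $A$. Every positive semidefinite $C$ arises in this way, for example by stacking $(C/2)^{1/2}$ on its negative. Fix $1\le p<n$. PCA looks for the $p$-dimensional subspace of $\RN^n$ that best represents the rows of $A$. Classically, a basis of this subspace is found by solving
\begin{equation}\label{eq:trace}
\max\left\{f_{\tr}(X):=\frac{\tr(X^*CX)}{\tr(X^*X)}\;:\;X\in\St(n,p)\right\},
\end{equation}
where $\St(n,p)$ is the set of $n\times p$ matrices with orthonormal columns. The same subspace is found by
\begin{equation}\label{eq:det}
\max\left\{f_{\det}(X):=\frac{\det(X^*CX)}{\det(X^*X)}\;:\;X\in\RN^{n\times p}_p\right\},
\end{equation}
where $\RN^{n\times p}_p$ is the set of $n\times p$ matrices of rank $p$. Eftekhari and Hauser \cite{EH}, extending their work with Matzinger \cite{HEM}, placed Programs (\ref{eq:trace},\ref{eq:det}) in a large family of formulations of PCA, none of which has spurious local optima.

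\paragraph{Motivation.}
Plain PCA is already solved by the singular value decomposition, and the appeal of Program \eqref{eq:det} lies elsewhere. Its objective depends only on $\range(X)$, so structure can be imposed on $X$ without also imposing orthogonality. With $\|X\|_0$ denoting the number of nonzero entries of $X$, it is proposed in \cite[Section 3]{EH} to replace the sparse PCA program
\begin{equation}\label{eq:sparse-orth}
\max\left\{f_{\tr}(X)\;:\;X\in\St(n,p),\ \|X\|_0\le k\right\}
\end{equation}
with
\begin{equation}\label{eq:sparse-det}
\sup\left\{\log f_{\det}(X)\;:\;X\in\RN^{n\times p}_p,\ \|X\|_0\le k\right\},
\end{equation}
and to treat nonnegativity and other structures likewise. Two questions are left open there. One concerns the global geometry of Program \eqref{eq:sparse-det}, and the other its relationship with Program \eqref{eq:sparse-orth}. The first is an instance of a broader question: \emph{which} structures can be imposed on PCA while keeping its landscape benign for all data?

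\paragraph{Contributions.}
We answer the broader question completely for the determinant formulation. Theorem \ref{thm:det} allows an arbitrary constraint or penalty, and shows that only three modifications are harmless. One may force the subspace to contain a fixed subspace, force it to lie in a fixed subspace, and change the inner product in the denominator of $f_{\det}$. Anything else that affects the choice of subspace creates a trap for an open set of data. This is a converse to the determinant theorem of \cite{EH,HEM}, and it characterises the generalised eigenvalue problem by its landscape alone.

Theorem \ref{thm:price} then compares Programs (\ref{eq:sparse-orth},\ref{eq:sparse-det}). Dropping orthogonality can multiply the explained variance by a factor arbitrarily close to $(k+p)/(2p)$, and never by more. Lastly, Theorem \ref{thm:sym} treats continuous penalties for the whole family of objectives in \cite{EH}, including the classical Program \eqref{eq:trace}.

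\paragraph{Organisation.}
Section \ref{sec:det} states the classification. Section \ref{sec:sparse} applies it to sparse and nonnegative PCA and gives the price of orthogonality, and Section \ref{sec:sym} turns to other symmetric functions. The theorems are proved in Sections \ref{sec:proof-det}--\ref{sec:proof-sym}, and the supporting lemmas in the appendices.

\section{Structured PCA by Determinant Optimisation}\label{sec:det}

Let $R:\RN^{n\times p}_p\to\RN\cup\{+\infty\}$ be any function that is bounded below, is finite somewhere, and does not depend on the data. Consider the program
\begin{equation}\label{eq:general}
\sup\left\{J(X):=\log f_{\det}(X)-R(X)\;:\;X\in\RN^{n\times p}_p\right\}.
\end{equation}
A constraint is encoded by letting $R$ vanish on the feasible set and be infinite elsewhere. We do not assume that $R$ is continuous or invariant under a change of basis.

Let $\Gr(n,p)$ be the Grassmannian of $p$-dimensional subspaces of $\RN^n$. We write $P_V$ for the orthogonal projector onto $V\in\Gr(n,p)$, and use the distance $\|P_V-P_{V'}\|_F$. For $V=\range(X)$, we write $f_C(V)$ in place of $f_{\det}(X)$ to display the dependence on $C$. The effect of $R$ on the choice of subspace is summarised by its \emph{weight}
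\begin{equation}\label{eq:weight}
\rho(V):=\inf_{\cU}\ \sup\left\{e^{-R(X)}:\range(X)\in\cU\right\},
\end{equation}
where $\cU$ runs over the neighbourhoods of $V$. The weight is nonnegative, upper semicontinuous and not identically zero, and every such function on $\Gr(n,p)$ is a weight. For a constraint, $\rho$ is the indicator function of the closure of the set of feasible subspaces. Set $\Phi_C:=\rho\cdot f_C$. Since $f_C$ is continuous,
\begin{equation}\label{eq:profile}
\sup\left\{e^{J(X)}:\range(X)\in\cU\right\}=\sup_{\cU}\Phi_C\qquad\text{for every open }\cU\subseteq\Gr(n,p).
\end{equation}

At this level of generality suprema need not be attained, so the absence of spurious local maximisers could hold vacuously. We therefore use a notion close to the spurious valleys of \cite{VBB}. Program \eqref{eq:general} has a \emph{trap} if, for some $\tau\in\RN$, the set $\{J>\tau\}$ is the union of two nonempty parts such that the ranges of the matrices in one part are at a positive distance from those in the other, and $J$ has different suprema on the two parts. An ascent method that starts in the lower part and takes small steps in $\Gr(n,p)$ stays there for ever, even if it may change basis freely.

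For subspaces $L\subseteq U\subseteq\RN^n$ with $\dim L\le p\le\dim U$, define the \emph{interval}
\[
[L,U]:=\{V\in\Gr(n,p):L\subseteq V\subseteq U\}.
\]
We call a weight \emph{spectral} if, for some interval and some positive definite $M\in\RN^{n\times n}$, it equals $1/f_M$ on $[L,U]$ and vanishes elsewhere. Maximising $\Phi_C$ then means solving
\begin{equation}\label{eq:gev}
\max\left\{\frac{\det(X^*CX)}{\det(X^*MX)}\;:\;X\in\RN^{n\times p}_p,\ L\subseteq\range(X)\subseteq U\right\},
\end{equation}
which is a generalised eigenvalue problem on $U/L$. Our main result is proved in Section \ref{sec:proof-det}.

\begin{theorem}\label{thm:det} \textbf{\emph{(Determinant)}}
Let $\rho$ be the weight of $R$.
\begin{itemize}
\item[i)] If $\rho$ is spectral, then Program \eqref{eq:general} has no trap for any data matrix.
\item[ii)] If $\rho$ is not spectral, then there is a nonempty open set of positive definite matrices $C$ for which Program \eqref{eq:general} has a trap, and for which $\Phi_C$ has a local maximiser whose value is positive but not globally maximal.
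\end{itemize}
\end{theorem}

\noindent In words, generalised eigenvalue problems are the only determinant programs that are benign for all data, or even for a dense set of data. The spurious subspace in Part ii) yields a spurious local maximiser of $J$ itself whenever it has a basis attaining \eqref{eq:weight}. This holds, for example, when the sublevel sets of $R$ are compact, or when $R$ is a lower semicontinuous function of $\range(X)$. The surviving programs \eqref{eq:gev} are familiar. They include Fisher's discriminant analysis, and Silverman's smoothed PCA \cite{Silverman}, in which a roughness penalty enters through the inner product.

We remark that the landscape results for PCA known to us establish benign geometry for one given program, see \cite{EH,HEM} and, more recently, \cite{WCJB}. Negative results are also specific to a problem. Sparse PCA is NP-hard \cite{CPR,DZ}, and matrix factorisation with fixed support can have spurious valleys \cite{LRG}. Theorem \ref{thm:det} instead quantifies over all structures, and applies in every fixed dimension.

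Its closest analogue is discrete. Matroids \cite{Edmonds} and valuated matroids \cite{DW} are, respectively, the constraints and the weights on $p$-element sets for which a greedy method succeeds for all linear data. Theorem \ref{thm:det} shows that this rich class collapses when sets are replaced by subspaces. Our proof borrows connected superlevel sets and ``top sets'' from the theory of tight and taut immersions of Kuiper and Banchoff \cite{Banchoff,CR}, and it uses the classical characterisation of Euclidean norms by their planar sections \cite{JvN}. For $p=1$ these ideas essentially suffice. For larger $p$ they show only that a dual object is a polynomial, and the rest of the proof identifies that polynomial.

\section{Sparse and Nonnegative PCA}\label{sec:sparse}

Theorem \ref{thm:det} applies directly to the structures that motivated Program \eqref{eq:det}.

\begin{corollary}\label{cor} \textbf{\emph{(Sparsity and Nonnegativity)}}
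\begin{itemize}
\item[i)] If $k\ge p(n-p+1)$, then every subspace is feasible for Program \eqref{eq:sparse-det} and there are no traps. If $p\le k<p(n-p+1)$, then it has a trap for an open set of data.
\item[ii)] Program \eqref{eq:det} with the entrywise constraint $X\ge0$ has a trap for an open set of data.
\item[iii)] Suppose that $R$ is invariant under permutations and sign changes of the rows of $X$. Then either its weight is constant, or Program \eqref{eq:general} has a trap for an open set of data.
\end{itemize}
\end{corollary}

\begin{proof}
An echelon basis has at most $p(n-p+1)$ nonzero entries, which gives the first claim in Part i). In the rest of Parts i) and ii), all coordinate subspaces are feasible, and the only interval containing them is $\Gr(n,p)$. So it suffices to show that the feasible subspaces are not dense. In Part i) they form a semialgebraic set of dimension at most $k-p<p(n-p)$, because columns can be rescaled. In Part ii), any limit of feasible subspaces contains a nonzero nonnegative vector, so it is not orthogonal to the all-ones vector.

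For Part iii), suppose that $\rho$ is spectral. Then $L$ and $U$ are invariant under signed permutations, so $L=\{0\}$ and $U=\RN^n$. Moreover, $f_M$ determines $M$: if $f_M=f_{M'}$, then all products of $p<n$ eigenvalues of $M^{-1}M'$ equal one, and so $M=M'$. Hence $M$ commutes with all signed permutations, and is a multiple of the identity.
\end{proof}

Part iii) covers penalties built from the entrywise $\ell_1$ norm or from the norms of the rows. Such a penalty is benign only if it expresses no preference between subspaces.

The determinant is in fact less tolerant of constraints than the trace. On an interval, Program \eqref{eq:trace} is again PCA in a smaller space, so every closed set of subspaces that is benign for $f_{\det}$ is benign for $f_{\tr}$. The converse fails. Take $n=4$ and $p=2$, and support the two columns on $\{1,2\}$ and $\{3,4\}$. Program \eqref{eq:trace} splits into two Rayleigh quotients, and so has no spurious local maximiser. On the other hand,
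\[
C=\begin{bmatrix}4&0&3&0\\0&3&0&0\\3&0&4&0\\0&0&0&2\end{bmatrix}
\quad\text{gives}\quad
f_{\det}\big([\,e_1+se_2,\ te_3+e_4\,]\big)=\frac{8+6s^2+7t^2+12s^2t^2}{(1+s^2)(1+t^2)},
\]
where $e_i$ are the canonical vectors. There is a strict local maximum of value $8$ at $s=t=0$, while $f_{\det}([e_2,e_3])=12$.

In return, the determinant formulation can be far more expressive. To compare Programs (\ref{eq:sparse-orth},\ref{eq:sparse-det}), we use the usual explained variance for non-orthogonal loadings \cite{SH},
\[
\var(X):=\|AP_{\range(X)}\|_F^2 .
\]
On $\St(n,p)$ we have $\var=p\cdot f_{\tr}$, so Program \eqref{eq:sparse-orth} maximises $\var$ over its feasible set. See Section \ref{sec:proof-price} for the proof of the next result.

\begin{theorem}\label{thm:price} \textbf{\emph{(Price of Orthogonality)}}
\begin{itemize}
\item[i)] For every $A$ and every $X$ feasible for Program \eqref{eq:sparse-det}, there is $X'$ feasible for Program \eqref{eq:sparse-orth} such that $\var(X')\ge\frac{2p}{k+p}\var(X)$.
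\item[ii)] Let $s\ge2$ be an integer, and let $\kappa\ge1$ and $\eta>0$. There exist $p$ and a data matrix $A$ such that, with $k=sp$, Program \eqref{eq:sparse-det} has maximisers and all of them satisfy $\var(X)=\|A\|_F^2$, whereas
\[
\var(X')\le\Big(\frac{2p}{k+p}+\eta\Big)\|A\|_F^2\qquad\text{for all }X'\in\St(n,p)\text{ with }\|X'\|_0\le\kappa k.
\]
\end{itemize}
\end{theorem}

\noindent That is, with $s$ nonzero loadings per component on average, Program \eqref{eq:sparse-det} may explain all of the variance while Program \eqref{eq:sparse-orth} explains only about $2/(s+1)$ of it, even if its budget is enlarged by a prescribed factor. This confirms the suspicion in \cite{EH} that asking for both sparsity and orthogonality is restrictive. Earlier worst-case bounds, such as those in \cite{MB}, compare sparse loadings with dense ones. Our extremal instances have $p$ very large in terms of $s$, and we do not determine the worst ratio for each fixed pair $(p,k)$.

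\section{Penalties for Positive Symmetric Functions}\label{sec:sym}

Let $\Sym(p)$ be the space of symmetric $p\times p$ matrices, and let $s_q(B)$ be the $q$th elementary symmetric polynomial in the eigenvalues of $B\in\Sym(p)$. Following \cite{EH}, set $g_w=\sum_{q=0}^pw_qs_q$, where all $w_q\ge0$ and $w_q>0$ for some $q\ge1$. For a continuous penalty $R:\St(n,p)\to\RN$, consider the program
\begin{equation}\label{eq:sym}
\max\left\{f_{g_w}(X)-R(X)\;:\;X\in\St(n,p)\right\},\qquad f_{g_w}(X):=\frac{g_w(X^*CX)}{g_w(X^*X)}.
\end{equation}
The trace with an $\ell_1$ penalty is a standard example. The penalty acts on subspaces through the continuous function
\[
r(V):=\min\{R(X):X\in\St(n,p),\ \range(X)=V\}.
\]
The following result is proved in Section \ref{sec:proof-sym}.

\begin{theorem}\label{thm:sym} \textbf{\emph{(Positive Symmetric Functions)}}
Unless there is $B\in\Sym(n)$ such that $r(V)=\tr(BP_V)$ for every $V\in\Gr(n,p)$, Program \eqref{eq:sym} has a spurious local maximiser for a nonempty open set of positive definite matrices $C$.
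\end{theorem}

\noindent For the trace, the exceptional penalties merely replace $C$ with $C-pB$, so they create no spurious local maximiser on $\Gr(n,p)$ and the classification is exact.

In conclusion, a guarantee of benign geometry for sparse or nonnegative PCA in these formulations must rest on assumptions about the data. Our results do not exclude such guarantees. They also do not cover constraints that involve the data, such as $AX\ge0$, and the classification of hard constraints for objectives other than the determinant remains open.

\section{Proof of Theorem \ref{thm:det}}\label{sec:proof-det}

We begin with three elementary lemmas, which are proved in Appendix \ref{app:basic}. Call an upper semicontinuous real function $u$ on a compact metric space \emph{unimodal} if each set $\{u\ge t\}$ is connected or empty. Note that a strict local maximiser of a unimodal function is a global maximiser, because it is isolated in its own superlevel set.

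\begin{lemma}\label{lem:peaks}
Uniform limits of unimodal functions are unimodal. Moreover, let $u_C$ denote either $\Phi_C$ or $f_{g_w}-r$, as a function on $\Gr(n,p)$, and suppose that $u_{C_0}$ is not unimodal for some $C_0\succeq0$. Then there exist $t\in\RN$, disjoint closed sets $\cU_1,\cU_2$, and a nonempty open set of $C\succ0$ for which $\{u_C\ge t\}$ lies in the union of the interiors of $\cU_1,\cU_2$, and
\[
t<\max_{\cU_1}u_C<\max_{\cU_2}u_C.
\]
When $u_C=\Phi_C$, we have $t>0$.
\end{lemma}

\begin{lemma}\label{lem:top}
Let $u_\epsilon$, for small $\epsilon>0$, be unimodal functions on $\Gr(n,p)$ that converge uniformly to $u_0$ as $\epsilon\to0$. Suppose that $\max u_0>0$, and let $\cT$ be the set of maximisers of $u_0$. If $u_\epsilon=u_0\cdot(1+\epsilon\phi)+o(\epsilon)$ uniformly near $\cT$, where $\phi$ is continuous near $\cT$, then $\phi$ is unimodal on $\cT$.
\end{lemma}

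Let $\PP$ be the circle of unit vectors $u=(\cos\theta,\sin\theta)$ with $u$ and $-u$ identified. A function on $\PP$ is \emph{quadratic} if it is a quadratic form in $u$, that is, a linear combination of $1$, $\cos2\theta$ and $\sin2\theta$.

\begin{lemma}\label{lem:circle}
Let $\psi:\PP\to\RN$ be continuous. If $\psi+\chi$ is unimodal for every quadratic $\chi$, then $\psi$ is quadratic. If $\psi^2$ and $(\psi+1)^2$ are both quadratic, then $\psi$ is constant.
\end{lemma}

Call a weight \emph{benign} if $\Phi_C$ is unimodal for every $C\succeq0$. By Lemma \ref{lem:peaks} and \eqref{eq:profile}, the conclusion of Part ii) holds for every weight that is not benign, with $\tau=\log t$. Conversely, suppose that there is a trap at level $\tau$. For $t$ slightly above $e^\tau$, the set $\{\Phi_C\ge t\}$ is covered by the closures of the ranges of the two parts, and it meets both. Thus the weight is not benign. It therefore remains to prove that
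\begin{equation}\label{eq:goal}
\text{a weight is benign if and only if it is spectral.}
\end{equation}

We will study a weight through its \emph{envelope}, which is the optimal value for data of rank at most $p$. With $X_V$ denoting an orthonormal basis of $V$, the envelope is
\begin{equation}\label{eq:envelope}
H(Y):=\max_V\Phi_{YY^*}(V)=\max_V\ \rho(V)\det(Y^*X_V)^2,\qquad Y\in\RN^{n\times p}.
\end{equation}
It is continuous and satisfies
\begin{equation}\label{eq:homog}
H(Y\Theta)=\det(\Theta)^2H(Y),\qquad\Theta\in\GL(p).
\end{equation}

For $T\in\GL(n)$, define a new weight by $\rho^T(TV):=\rho(V)f_{T^*T}(V)$. Then $\rho^T(TV)f_C(TV)=\Phi_{T^*CT}(V)$. Hence $\rho^T$ is benign exactly when $\rho$ is, and its envelope is $Y\mapsto H(T^*Y)$. We call this a \emph{change of coordinates}. It includes multiplying $\rho$ by a positive constant. The spectral weights are precisely those that become the indicator function of an interval after a change of coordinates.

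One direction of \eqref{eq:goal} is now the theorem of \cite{EH,HEM}, and we recall the argument. For $C\succ0$ and $V=L\oplus V'$ with $V'\subseteq U\cap L^\perp$, the value $f_C(V)$ is a constant multiple of $f_{C'}(V')$, where $C'\succ0$ is a Schur complement on $U\cap L^\perp$. A stationary $V'$ is spanned by eigenvectors of $C'$. If they are not leading eigenvectors, then rotating one of them towards an omitted eigenvector with a larger eigenvalue increases $f_{C'}$. So all local maximisers on $[L,U]$ are global, and spectral weights are benign by Lemma \ref{lem:peaks}.

We also need the envelope of an interval. For $G\in\RN^{(n-p)\times p}$, write
\[
\widehat G:=\begin{bmatrix}I_p\\G\end{bmatrix},\qquad V_0:=\range(\widehat0)=\spn(e_1,\dots,e_p).
\]
Suppose that $L\subseteq V_0\subseteq U$. Let $S\in\Sym(p)$ and $N\in\Sym(n-p)$ be the orthogonal projectors onto $V_0\cap L^\perp$ and $U\cap V_0^\perp$. The subspaces $\range(\widehat Z)$ with $Z=NZS$ are dense in $[L,U]$. For such $Z$ and $G'=NGS$, the Cauchy--Binet formula and the Cauchy--Schwarz inequality give
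\[
\det(I+G^*Z)^2=\det(I+G'^*Z)^2\le\det(I+G'^*G')\det(I+Z^*Z),
\]
with equality at $Z=G'$. The envelope of the indicator function of $[L,U]$ is therefore given by
\begin{equation}\label{eq:model}
\widehat G\longmapsto\det(I+G'^*G')=\det(I+SG^*NG).
\end{equation}

We now turn to the other direction of \eqref{eq:goal}. The first step extracts regularity from connectedness, see Appendix \ref{app:poly}.

\begin{lemma}\label{lem:poly}
The envelope $H$ of a benign weight is a quadratic form in each column of $Y$, and hence a polynomial. If $H(Y)>0$, then the maximiser in \eqref{eq:envelope} is unique and equals $\pi(Y):=\range(\nabla H(Y))$.
\end{lemma}

The second step shows that a rank-one change of the data moves only one direction of the maximiser, see Appendix \ref{app:pencil}.

\begin{lemma}\label{lem:pencil}
Let $H$ be the envelope of a benign weight, let $H(Y)>0$, and let $a\in\RN^p$ and $b\in\RN^n$. The subspaces $\pi(Y+tba^*)$, for all $t$ at which they are defined, contain a common subspace of dimension $p-1$.
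\end{lemma}

This determines the form of the Hessian of $H$, see Appendix \ref{app:osc}.

\begin{lemma}\label{lem:osc}
Let $H$ be the envelope of a benign weight, and let $H(Y)>0$. There is a spectral weight whose envelope $H_Y$ agrees with $H$ to second order at $Y$.
\end{lemma}

Lastly, a local comparison of envelopes is automatically global, see Appendix \ref{app:compare}.

\begin{lemma}\label{lem:compare}
Let $H$ and $H'$ be the envelopes of a benign weight and a spectral weight, respectively. Suppose that $H(Y)=H'(Y)>0$, and that $H(Y+\Delta)\le H'(Y+\Delta)+o(\|\Delta\|_F^2)$ as $\Delta\to0$. Then $H\le H'$ everywhere.
\end{lemma}

Let $\rho$ be benign, and choose $H_Y$ as in Lemma \ref{lem:osc} at each point of the nonempty open set $\Omega=\{H>0\}$. Lemma \ref{lem:compare} gives
\begin{equation}\label{eq:majorant}
H\le H_Y\qquad\text{for every }Y\in\Omega.
\end{equation}
Suppose that $Y$ and $Y'=Y+ba^*$ both belong to $\Omega$. By Lemma \ref{lem:poly} and \eqref{eq:homog}, both $H(Y+tba^*)$ and $H_Y(Y+tba^*)$ are polynomials in $t$ of degree at most two. They agree to second order at $t=0$, so they coincide. Consequently,
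\[
H_Y(Y')=H(Y')=H_{Y'}(Y').
\]
Near $Y'$, the function $H_{Y'}$ agrees with $H$ to second order, and $H\le H_Y$ by \eqref{eq:majorant}. Since spectral weights are benign, Lemma \ref{lem:compare} applies to the pair $(H_{Y'},H_Y)$ and gives $H_{Y'}\le H_Y$. Exchanging $Y$ and $Y'$, we conclude that $H_{Y'}=H_Y$.

Any $Y'$ close to $Y$ can be reached within $\Omega$ by changing one column at a time. Hence $H(Y')=H_{Y'}(Y')=H_Y(Y')$ on a neighbourhood of $Y$. Both $H$ and $H_Y$ are polynomials, so $H=H_Y$ everywhere.

After a change of coordinates, $\rho$ therefore has the same envelope as the indicator function of an interval $[L,U]$. We finish by recovering $\rho$ from this envelope.

If $V\not\subseteq U$, choose $Y$ with first column in $U^\perp$ and with $Y^*X_V$ invertible. If $L\not\subseteq V$, choose $e\in L\setminus V$ and $Y$ with $Y^*e=0$ and with $Y^*X_V$ invertible. In both cases $\det(Y^*X_{V'})=0$ for all $V'\in[L,U]$. Thus $H(Y)=0$, which forces $\rho(V)=0$.

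Next, $\rho(V)\le H(X_V)\le1$ for every $V$. If $V\in[L,U]$, then $H(X_V)=1$, so $\rho(V')\det(X_V^*X_{V'})^2=1$ for some $V'$. This is possible only if $V'=V$ and $\rho(V)=1$. Hence $\rho$ is the indicator function of $[L,U]$, which proves \eqref{eq:goal} and Theorem \ref{thm:det}.

\section{Proof of Theorem \ref{thm:price}}\label{sec:proof-price}

For Part i), let $I$ be the set of rows of $X$ that have at least two nonzero entries. Set these rows to zero, and let $y_1,\dots,y_{p'}$ be the remaining nonzero columns, normalised. The vectors $y_j$, together with the $e_i$ for $i\in I$, have pairwise disjoint supports and at most $k$ nonzero entries in total. Their span contains $\range(X)$. Hence their number $l=|I|+p'$ is at least $p$, and together they explain at least $\var(X)$. From $2|I|+p'\le k$ and $p'\le p$, we get $l\le(k+p)/2$. Let $X'$ consist of the $p$ vectors $y$ in this family with the largest $\|Ay\|$. Then $\var(X')\ge(p/l)\var(X)$, as required.

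For Part ii), we construct many nearly uncorrelated features, each of which is the difference of two out of a much smaller number of latent variables. The graph we use is the mod-$2$ homology cover of a graph of large girth, a device known from metric embedding theory \cite{AGS,Ostrovskii}.

Fix an integer $d\ge\max(s,3)$ and $\epsilon>0$. Choose $\theta\in(0,\pi/4)$ with $\sin^2\theta\le\epsilon$, and then an integer $\gamma\ge3$ with $(\cos2\theta)^{\gamma-1}\le\epsilon$. By \cite{ES}, there is a finite $d$-regular graph with no cycle shorter than $\gamma$. Let $E$ be its edge set, and fix a vertex $v_0$.

Consider the subsets $x\subseteq E$ whose set of odd-degree vertices is the symmetric difference $\{v_0\}\triangle\{v\}$ for some vertex $v=v(x)$. For each $e\in E$ incident to $v(x)$, join $x$ to $x\triangle\{e\}$ by an edge labelled $e$. Since $v(x\triangle\{e\})$ is the other end of $e$, this defines a $d$-regular graph. Let $\mathcal G$ be one of its connected components, with $\nu$ vertices.

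To each vertex $x$ of $\mathcal G$, attach the unit vector
\[
u(x):=\bigotimes_{e\in E}\begin{bmatrix}\cos\theta\\ \pm\sin\theta\end{bmatrix},\qquad\text{with the minus sign exactly when }e\in x.
\]
These vectors are linearly independent. Let $A_1$ have one column $(u(x)-u(x'))/(2\sin\theta)$ for each of the $d\nu/2$ edges $xx'$ of $\mathcal G$. If the edge has label $e$, this column is obtained from $u(x)$, up to sign, by replacing the factor at $e$ with $(0,1)^*$. In particular, it is a unit vector.

Two columns with different labels have inner product at most $\sin^2\theta$ in absolute value. For two distinct edges with the same label $e$, pick endpoints $x\ne x''$ with $v(x)=v(x'')$. All degrees in $x\triangle x''$ are even, so it contains a cycle, and hence at least $\gamma-1$ edges other than $e$. Each of these contributes a factor $\cos2\theta$ to the inner product. So all off-diagonal entries of $A_1^*A_1$ are at most $\epsilon$ in absolute value.

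The row space of $A_1$ is the column space of the signed edge--vertex incidence matrix of $\mathcal G$. Deleting one column of that matrix leaves a basis of $\nu-1$ vectors with $d(\nu-1)$ nonzero entries. Now set
\[
p:=\left\lceil\frac{(d-1)(\nu-1)}{s-1}\right\rceil\ge\nu-1,\qquad A:=\diag(A_1,I_{p-\nu+1}),
\]
and replace $A$ by a centred matrix with the same $C$. The row space of $A$ has dimension $p$, and it has a basis with $p+(d-1)(\nu-1)\le sp=k$ nonzero entries. This subspace is the unique maximiser of $f_C$. The maximisers of Program \eqref{eq:sparse-det} are therefore its feasible bases, and they explain all of the variance $\|A\|_F^2=n$.

On the other hand, a unit vector $y$ satisfies $y^*Cy\le1+\epsilon\|y\|_1^2\le1+\epsilon\|y\|_0$. Hence $\var(X')\le p(1+\epsilon\kappa s)$ for every $X'$ in the statement. Finally, $n\ge p+(d-2)\nu/2$ and $p\le(d-1)\nu/(s-1)$, so that
\[
\frac{\var(X')}{\|A\|_F^2}\le(1+\epsilon\kappa s)\left(1+\frac{s-1}{2}\cdot\frac{d-2}{d-1}\right)^{-1}.
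\]
The right-hand side tends to $2/(s+1)=2p/(k+p)$ as $d\to\infty$ and $\epsilon\to0$. Theorem \ref{thm:price} follows.

\section{Proof of Theorem \ref{thm:sym}}\label{sec:proof-sym}

The argument follows the same plan as Section \ref{sec:proof-det}, but works with $r$ directly. Write $\ell_B(V):=\tr(BP_V)$ for $B\in\Sym(n)$, and call such functions \emph{linear}. In terms of the blocks of $B$,
\begin{equation}\label{eq:linear}
\ell_B(\range\widehat Z)=\tr B_{11}+2\langle B_{21},Z\rangle+\tr(Z^*B_{22}Z)-\tr(ZB_{11}Z^*)+O(\|Z\|_F^3).
\end{equation}
Linear functions have no spurious local maximisers, by the classical result for Program \eqref{eq:trace}. They are therefore unimodal by Lemma \ref{lem:peaks}.

Suppose that there is no open set as in Theorem \ref{thm:sym}. A spurious local maximiser of $f_{g_w}-r$ on $\Gr(n,p)$ lifts to one of Program \eqref{eq:sym}. By Lemma \ref{lem:peaks}, $f_{g_w}-r$ is then unimodal for every $C\succeq0$.

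Let $q\ge1$ be the degree of $g_w$. For $C=tI+\epsilon B$, with $t$ large and $\epsilon$ bounded, we have
\[
f_{g_w}=\text{const}+\epsilon\, c(t)\,\ell_B+O(\epsilon^2t^{q-2}),
\]
where $c(t)>0$ is of order $t^{q-1}$. Take $\epsilon=1/c(t)$ and let $t\to\infty$. Lemma \ref{lem:peaks} shows that
\begin{equation}\label{eq:all-linear}
\ell_B-r\ \text{ is unimodal for every }B\in\Sym(n).
\end{equation}

We first show that $r$ is smooth. Fix any orthonormal basis $e_1,\dots,e_n$, and consider the \emph{pencil}
\[
V_\theta:=\spn(e_1,\dots,e_{p-1},\ \cos\theta\,e_p+\sin\theta\,e_{p+1}),
\]
which we identify with $\PP$. It is the set of maximisers of $\ell_D$, where
\[
D=\diag(\alpha_1,\dots,\alpha_p,-\beta_{p+1},\dots,-\beta_n),
\]
with $\alpha_p=\beta_{p+1}=0$ and all other $\alpha_i,\beta_j$ positive. Apply Lemma \ref{lem:top} to $\ell_D+\epsilon(\ell_B-r)$, after adding a large constant. It shows that $\ell_B-r$ is unimodal on the pencil for every $B$. Linear functions restrict to all quadratic functions there, so $r$ is quadratic on every pencil by Lemma \ref{lem:circle}.

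Consider $r(\range Y)\det(Y^*Y)$, extended by zero to rank-deficient $Y$. When one column of $Y$ varies in a plane, this function is a quadratic form. As in Appendix \ref{app:poly}, it is therefore a polynomial, and $r$ is smooth.

We next determine the Hessian of $r$. Choose $B$ such that $\ell_B=r$ on the pencil. Parametrise a tubular neighbourhood of the pencil by graphs over $V_\theta$, written in the basis in which $e_p$ and $e_{p+1}$ are rotated by $\theta$. The coordinates are $\theta$ and the entries $Z_{ji}$ with $i\le p<j$ and $(j,i)\ne(p+1,p)$. Summing over these pairs, we have
\[
\ell_D-\max\ell_D=-\sum(\alpha_i+\beta_j)Z_{ji}^2+O(\|Z\|_F^3),\qquad
\ell_B-r=\sum\gamma_{ji}(\theta)Z_{ji}+O(\|Z\|_F^2),
\]
for some smooth functions $\gamma_{ji}$.

For any $B'\in\Sym(n)$ and $t>0$, the function $t^2(\ell_D-\max\ell_D)+t(\ell_B-r)+\ell_{B'}$ is unimodal by \eqref{eq:all-linear}. As $t\to\infty$, it tends to $-\infty$ uniformly outside the tube. Its maximum $\psi_t(\theta)$ over the fibre at $\theta$ is attained at $Z=O(1/t)$, and converges uniformly to
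\begin{equation}\label{eq:effective}
\sum\frac{\gamma_{ji}(\theta)^2}{4(\alpha_i+\beta_j)}+\ell_{B'}(V_\theta).
\end{equation}
For large $t$, each superlevel set of $\psi_t$ is either all of $\PP$ or the projection of a connected set. Hence \eqref{eq:effective} is unimodal for every $B'$, and the sum in \eqref{eq:effective} is quadratic by Lemma \ref{lem:circle}. The coefficients $1/(\alpha_i+\beta_j)$ are linearly independent functions of $(\alpha,\beta)$, so each $\gamma_{ji}^2$ is quadratic.

If $i<p$ and $j>p+1$, adding $(e_ie_j^*+e_je_i^*)/2$ to $B$ leaves $\ell_B$ unchanged on the pencil and adds one to $\gamma_{ji}$. So $(\gamma_{ji}+1)^2$ is quadratic too, and $\gamma_{ji}$ is constant by Lemma \ref{lem:circle}. Thus the mixed derivative of $(\ell_B-r)(\range\widehat Z)$ in $Z_{ji}$ and $Z_{p+1,p}$ vanishes at $Z=0$. By \eqref{eq:linear}, the same holds for $r$. Since the basis was arbitrary, the Hessian $\cQ$ of $r(\range\widehat Z)$ at $Z=0$ satisfies
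\[
\cQ[ba^*,b'a'^*]=0\qquad\text{whenever }a\perp a'\text{ and }b\perp b'.
\]
The left-hand side extends to a bilinear form in the pair $(aa'^*,bb'^*)$, and the matrices $aa'^*$ with $a\perp a'$ span all matrices of trace zero. It follows that
\[
\cQ[ba^*,b'a'^*]=(a^*a')(b^*Nb')+(b^*b')(a^*Sa')
\]
for some $N$ and $S$, which may be taken symmetric because $\cQ$ is. Comparing with \eqref{eq:linear}, we find that at every $V\in\Gr(n,p)$ there is a linear function $\ell^V$ that agrees with $r$ to second order.

For $\delta>0$, the unimodal function $\ell^V+\delta\ell_{P_V}-r$ has a strict local maximum at $V$, which is therefore global. Letting $\delta\to0$ gives $\ell^V\le r$ everywhere.

Now let $V$ and $V'$ lie on a common pencil. On this pencil, $r$ and $\ell^V$ are quadratic and agree to second order at $V$, so they coincide. Hence $\ell^V-\ell^{V'}$ vanishes at $V'$, and it is nonpositive to second order there because $\ell^V\le r$. The argument of the previous paragraph, with $\ell^{V'}$ in place of $r$, gives $\ell^V\le\ell^{V'}$. By symmetry, $\ell^V=\ell^{V'}$. Any two subspaces are joined by a chain of pencils, so $\ell^V$ does not depend on $V$. Therefore $r$ is linear, which proves Theorem \ref{thm:sym}.

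\appendix

\section{Proofs of Lemmas \ref{lem:peaks}, \ref{lem:top} and \ref{lem:circle}}\label{app:basic}

\paragraph{Lemma \ref{lem:peaks}.}
Let $u$ be upper semicontinuous, and suppose that $\{u\ge t_0\}$ splits into two disjoint nonempty compact sets. Let $\cU_1,\cU_2$ be disjoint closed neighbourhoods of them. By compactness, $u\le t_0-3\delta$ outside their interiors, for some $\delta>0$. Put $t=t_0-2\delta$. If $\|u'-u\|_\infty<\delta$, then $\{u'\ge t\}$ lies in the two interiors, and $u'>t$ somewhere in each. So $u'$ is not unimodal, which proves the first claim.

Now apply this to $u=u_{C_0}$. The inequality $\|u_C-u_{C_0}\|_\infty<\delta$ holds on a nonempty open set of $C\succ0$. If $u_C=\Phi_C$, then $t>0$, since $\Phi_C\ge0$ and $\Gr(n,p)$ is connected. The functions $\mu_i(C)=\max_{\cU_i}u_C$ are locally Lipschitz.

Suppose that $\mu_1=\mu_2$ throughout the open set. By Rademacher's theorem, this function is differentiable at some $C$. Let $V_i\in\cU_i$ attain the maxima, with orthonormal bases $X_i$. The smooth functions $C'\mapsto u_{C'}(V_i)$ touch $\mu_1$ from below at $C$, so they have the same gradient. That gradient is a positive multiple of $X_i\nabla g(X_i^*CX_i)X_i^*$, where $g$ is $\det$ or $g_w$. Since $\nabla g\succ0$ on positive definite matrices, its range is $V_i$. This gives $V_1=V_2$, a contradiction. After relabelling, $\mu_1<\mu_2$ therefore holds on a nonempty open subset.

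\paragraph{Lemma \ref{lem:top}.}
Let $\mu=\max u_0$. Suppose that $\{V\in\cT:\phi(V)\ge c\}$ splits into two disjoint nonempty compact sets, with disjoint open neighbourhoods $\cU_1,\cU_2$. Then $\phi\le c-2\delta$ on $\cT\setminus(\cU_1\cup\cU_2)$, for some $\delta>0$. For small $\epsilon$, the connected set $\{u_\epsilon\ge\mu(1+\epsilon(c-\delta))\}$ meets both $\cU_i$, so it contains a point $V_\epsilon\notin\cU_1\cup\cU_2$.

Along a sequence $\epsilon\to0$, we have $V_\epsilon\to V\notin\cU_1\cup\cU_2$, and $V\in\cT$ by upper semicontinuity. From $u_\epsilon(V_\epsilon)\le\mu(1+\epsilon\phi(V_\epsilon))+o(\epsilon)$ we get $\phi(V)\ge c-\delta$, a contradiction.

\paragraph{Lemma \ref{lem:circle}.}
Let $\chi$ be a best uniform quadratic approximation of $\psi$. By Chebyshev's alternation theorem for trigonometric polynomials of degree one \cite[Chapter 3]{DL}, $\psi-\chi$ takes the values $\pm\|\psi-\chi\|_\infty$ alternately at four points of the circle. If $\psi\ne\chi$, then $\{\psi-\chi\ge0\}$ is disconnected. This proves the first claim.

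For the second, subtraction shows that $\psi$ is quadratic, say $\psi=\alpha+\beta\cos(2\theta-\theta_0)$. Then $\psi^2$ contains the term $\frac12\beta^2\cos(4\theta-2\theta_0)$, so $\beta=0$.

\section{Proof of Lemma \ref{lem:poly}}\label{app:poly}

Fix $y_1,\dots,y_{p-1},y,y'\in\RN^n$. Define, up to sign,
\begin{equation}\label{eq:z}
z(V):=\sqrt{\rho(V)}\begin{bmatrix}\det([y_1,\dots,y_{p-1},y]^*X_V)\\ \det([y_1,\dots,y_{p-1},y']^*X_V)\end{bmatrix}\in\RN^2,
\end{equation}
so that
\begin{equation}\label{eq:plane}
H([y_1,\dots,y_{p-1},\alpha y+\beta y'])=\max_V\big(\alpha z_1(V)+\beta z_2(V)\big)^2.
\end{equation}
We claim that \eqref{eq:plane} is a quadratic form in $(\alpha,\beta)$. This is clear if all $z(V)$ lie on a line through the origin, so assume that they span $\RN^2$.

For a $2\times2$ matrix $\Gamma\succeq0$, put $C_\epsilon=\sum_{i<p}y_iy_i^*+\epsilon[y,y']\Gamma[y,y']^*$. By the Cauchy--Binet formula, $\Phi_{C_\epsilon}/\epsilon\to z^*\Gamma z$ uniformly as $\epsilon\to0$. Hence $z^*\Gamma z$ is unimodal on $\Gr(n,p)$.

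Consider the centred ellipse of least area that contains all $z(V)$. After replacing $y,y'$ with another basis of their span, it is the unit disc. It touches the closure of $\{\pm z(V)\}$ in at least two different directions. Otherwise, if the only contact direction were the first axis, the smaller ellipse $(1-\epsilon)z_1^2+(1+2\epsilon)z_2^2\le1$ would contain this set for small $\epsilon>0$. By upper semicontinuity of $\rho$, every contact point is of the form $\pm z(V)$.

Let $\cT=\{V:\|z(V)\|=1\}$. The direction of the vector of determinants in \eqref{eq:z} is continuous near $\cT$, and it maps $\cT$ onto the compact set $K\subseteq\PP$ of contact directions. Apply Lemma \ref{lem:top} to $z^*(I+\epsilon\Gamma)z$, for any $\Gamma\in\Sym(2)$. It shows that $\{u\in K:u^*\Gamma u\ge0\}$ is the continuous image of a connected set, and so is connected.

If $K\ne\PP$, take a complementary open arc. Its endpoints are distinct, because $K$ has at least two points. Choose $\Gamma$ such that $u^*\Gamma u\ge0$ exactly on the closure of this arc. The set above then consists of the two endpoints, a contradiction. Thus $K=\PP$, and \eqref{eq:plane} equals $\alpha^2+\beta^2$.

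A function that is a quadratic form on every plane satisfies the parallelogram law, and so is a quadratic form \cite{JvN}. Hence $H$ is a quadratic form in its last column, and by \eqref{eq:homog} in every column. A quadratic form is a fixed linear combination, with polynomial coefficients, of its values at finitely many points. Using this in one column after another shows that $H$ is a polynomial.

Finally, let $H(Y)>0$, and let $V$ be a maximiser in \eqref{eq:envelope}. The function $Y'\mapsto\rho(V)\det(Y'^*X_V)^2$ touches $H$ from below at $Y$. Therefore
\begin{equation}\label{eq:grad}
\nabla H(Y)=2H(Y)\,X_V(Y^*X_V)^{-1},
\end{equation}
and $V=\range(\nabla H(Y))$.

\section{Proof of Lemma \ref{lem:pencil}}\label{app:pencil}

We may assume that $p\ge2$ and $a\neq0$. Since $\pi(Y\Theta)=\pi(Y)$, we may also assume that $a=e_p$. Let $y_1,\dots,y_p$ be the columns of $Y$, and form \eqref{eq:z} with $y=y_p$ and $y'=b$. If all $z(V)$ lie on a line through the origin, then the maximiser in \eqref{eq:plane} is the same whenever the maximum is positive, and we are done. So assume that \eqref{eq:plane} is positive definite.

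For $A\in\RN^{(p+1)\times n}$, define $c_A(V)\in\RN^{p+1}$ up to sign, and a function $Q_A$, by
\[
\langle c_A(V),u\rangle=\sqrt{\rho(V)}\,\det[AX_V,\ u],\qquad Q_A(u):=\max_V\langle c_A(V),u\rangle^2.
\]
The Cauchy--Binet formula gives $\|c_A\|^2=\Phi_{A^*A}$. Let $u$ range over a plane in $\RN^{p+1}$, let $u^\perp$ be its rotation by a right angle in that plane, and let $W$ be an orthonormal basis of the orthogonal complement of the plane. Then
\begin{equation}\label{eq:cofactor}
|\det[AX_V,u]|=|\det([W,u^\perp]^*AX_V)|,\qquad\text{so}\qquad Q_A(u)=H(A^*[W,u^\perp]).
\end{equation}
By Lemma \ref{lem:poly}, $Q_A$ is a quadratic form on every plane, and hence on $\RN^{p+1}$.

Take $A$ with rows $y_1^*,\dots,y_p^*,b^*$, and let $E=\spn(e_p,e_{p+1})\subset\RN^{p+1}$. By assumption, $Q_A$ is positive definite on $E$. By \eqref{eq:cofactor} and Lemma \ref{lem:poly}, for each nonzero $u\in E$ the maximum defining $Q_A(u)$ is attained at a unique subspace $V_u$, which depends continuously on $u$. Every $\pi(Y+tbe_p^*)$ is one of the $V_u$.

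For $\Theta\in\GL(p+1)$, we have $\langle c_{\Theta A},u\rangle=\det(\Theta)\langle c_A,\Theta^{-1}u\rangle$. So replacing $A$ with $\Theta A$ leaves the family $\{V_u\}$ unchanged whenever $\Theta E=E$. By a suitable choice of such a $\Theta$, we may assume that
\begin{equation}\label{eq:normal}
Q_A(u)=\mu\Big(\sum_{i<p}\lambda_iu_i^2+u_p^2+u_{p+1}^2\Big),\qquad\mu>0,\quad0\le\lambda_i<1.
\end{equation}
Every $c=c_A(V)$ satisfies $\|c\|^4\le Q_A(c)$. Hence $\|c\|^2\le\mu$, with equality only if $c\in E$. For a unit vector $u\in E$, it follows that $c_A(V)=\pm\sqrt\mu\,u$ if and only if $V=V_u$. Consequently, $u\mapsto V_u$ is a homeomorphism from $\PP$ onto the set $\cT$ of maximisers of $\Phi_{A^*A}$.

The matrix $A$ maps $V_u$ bijectively onto the hyperplane orthogonal to $u$. Thus $V_u$ has a basis $x_1(u),\dots,x_p(u)$, continuous in $u$, with
\[
Ax_i(u)=e_i\quad(i<p),\qquad Ax_p(u)=u^\perp.
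\]
Let $v\in\RN^n$, let $\Gamma\in\Sym(p+1)$ be supported on $E$, and put $C_\epsilon=A^*(I+\epsilon\Gamma)A+\epsilon vv^*$. This matrix is positive semidefinite for small $\epsilon>0$. Apply Lemma \ref{lem:top} to $\Phi_{C_\epsilon}$, with $\phi$ the derivative of $\log f_{C_\epsilon}$ at $\epsilon=0$. Since the vectors $Ax_i(u)$ are orthonormal, we find that
\[
\phi(V_u)=\sum_{i=1}^p\big(v^*x_i(u)\big)^2+(u^\perp)^*\Gamma u^\perp
\]
is unimodal on $\PP$ for every $\Gamma$. By Lemma \ref{lem:circle}, the sum over $i$ is quadratic.

Fix $i<p$ and double the $i$th row of $A$. This preserves the form \eqref{eq:normal} and every $V_u$. It halves $x_i$ and leaves the other basis vectors unchanged. Subtracting the two resulting sums shows that $(v^*x_i(u))^2$ is quadratic for every $v$. Replacing $v$ with $v+A^*e_i$ shows that $(v^*x_i(u)+1)^2$ is quadratic too. By Lemma \ref{lem:circle}, $v^*x_i(u)$ is constant. Hence $x_1,\dots,x_{p-1}$ do not depend on $u$, and their span lies in every $V_u$.

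\section{Proof of Lemma \ref{lem:osc}}\label{app:osc}

Let $X$ be the basis of $\pi(Y)$ with $Y^*X=I$, and let $X'$ be a basis of the kernel of $Y^*$. Change coordinates by $T=[X,X']^{-1}$, and rescale $\rho$. We may then assume that $Y=\widehat0$, $\pi(Y)=V_0$ and $H(Y)=1$. By \eqref{eq:grad},
\[
H(\widehat G)=1+\langle\cQ(G),G\rangle+O(\|G\|_F^3)
\]
for a self-adjoint operator $\cQ$ on $\RN^{(n-p)\times p}$. Taking $V=V_0$ in \eqref{eq:envelope} gives $H(\widehat G)\ge1$, so $\cQ\succeq0$.

The upper block of $\nabla H(\widehat G)$ is $2I+O(\|G\|_F)$, and its lower block is $2\cQ(G)+O(\|G\|_F^2)$. Hence $\pi(\widehat G)=\range(\widehat Z)$ with $Z=\cQ(G)+O(\|G\|_F^2)$. For $G=tba^*$, Lemma \ref{lem:pencil} says that $Z$ has rank at most one. Letting $t\to0$, we see that $\cQ(ba^*)$ has rank at most one for all $a$ and $b$.

We claim that $\cQ(G)=NGS$ for some $N,S\succeq0$. This is a semidefinite variant of the classical description of rank-one preservers \cite{MM}, and we prove it directly.

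In a linear space of matrices of rank at most one, the nonzero members share either their column space or their row space. Fix $a$, and suppose that the matrices $\cQ(ba^*)$ have their columns in $\spn(x)$. For $b\perp x$ we get $\langle\cQ(ba^*),ba^*\rangle=0$, so $\cQ(ba^*)=0$ because $\cQ\succeq0$. The space then has dimension at most one. Thus, in all cases, the nonzero $\cQ(ba^*)$ with $a$ fixed share their row space. Likewise, those with $b$ fixed share their column space.

If $\cQ=0$, the claim is trivial. Otherwise, choose $a_0,b_0$ with $\langle\cQ(b_0a_0^*),b_0a_0^*\rangle=1$, and define
\[
Nb:=\cQ(ba_0^*)a_0,\qquad Sa:=\cQ(b_0a^*)^*b_0.
\]
Both $N$ and $S$ are symmetric and positive semidefinite, and $b_0^*Nb_0=a_0^*Sa_0=1$. For $(a,b)$ near $(a_0,b_0)$, the previous paragraph gives $\cQ(ba^*)=\lambda(a,b)\,(Nb)(Sa)^*$ for a scalar $\lambda(a,b)$, and $\lambda(a_0,b_0)=1$. Pairing with $b_0a_0^*$ and using self-adjointness, we obtain
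\[
\lambda(a,b)\,(b_0^*Nb)(a_0^*Sa)=\langle ba^*,\cQ(b_0a_0^*)\rangle=(b^*Nb_0)(a^*Sa_0).
\]
So $\lambda=1$ near $(a_0,b_0)$, and the claim follows by bilinearity.

Define $H_Y(\widehat G\Theta):=\det(\Theta)^2\det(I+SG^*NG)$. By the claim and \eqref{eq:homog}, it agrees with $H$ to second order at $Y$. A block-diagonal change of coordinates acts on $S$ and $N$ by arbitrary congruences, and so can turn both into orthogonal projectors. By \eqref{eq:model}, $H_Y$ is the envelope of a spectral weight.

\section{Proof of Lemma \ref{lem:compare}}\label{app:compare}

Choose coordinates in which $H'$ is the envelope of the indicator function of an interval, and in which its maximiser at $Y$ is $V_0$. By \eqref{eq:homog}, we may take $Y=\widehat{G_1}$ for some $G_1$. As $V_0$ is the maximiser, $H'(Y)=1$. By \eqref{eq:model}, this means that $NG_1S=0$. The shear $\widehat G\mapsto\widehat{G_1+G}$ therefore leaves \eqref{eq:model} unchanged, and after this further change of coordinates we have $Y=\widehat0$.

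The hypothesis forces $H$ and $H'$ to have the same gradient at $Y$. Let $\rho$ be the benign weight with envelope $H$. Lemma \ref{lem:poly} gives $\pi(Y)=V_0$, and so $\rho(V_0)=1$. Moreover,
\begin{equation}\label{eq:local}
H(\widehat G)\le1+\tr(SG^*NG)+o(\|G\|_F^2).
\end{equation}

For $\delta>0$, put $S_\delta=S+\delta I$, $N_\delta=N+\delta I$ and $C=\diag(S_\delta,N_\delta^{-1})$. Given $V=\range(\widehat Z)$, let $G=N_\delta^{-1}ZS_\delta^{-1}$. Then $\det(\widehat Z^*C\widehat Z)=\det(S_\delta)\det(I+G^*Z)$, while \eqref{eq:envelope} gives
\[
\rho(V)\frac{\det(I+G^*Z)^2}{\det(I+Z^*Z)}\le H(\widehat G).
\]
Combining the two, we obtain
\[
\frac{\Phi_C(V)}{\det S_\delta}\le\frac{H(\widehat G)}{\det(I+G^*Z)}=\frac{H(\widehat G)}{\det(I+S_\delta G^*N_\delta G)}.
\]
The last denominator is at least $1+\tr(SG^*NG)+\delta^2\|G\|_F^2$. By \eqref{eq:local}, the right-hand side is less than one for small $G\ne0$. Since $\Phi_C(V_0)=\det S_\delta$, the subspace $V_0$ is a strict local maximiser of the unimodal function $\Phi_C$. Hence $\Phi_C\le\det S_\delta$ on all of $\Gr(n,p)$.

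For arbitrary $G$ and $V$, the Cauchy--Binet formula and the Cauchy--Schwarz inequality give $\det(\widehat G^*X_V)^2\le\det(\widehat G^*C^{-1}\widehat G)\,f_C(V)$. Multiplying by $\rho(V)$ and maximising over $V$, we get
\[
H(\widehat G)\le\det(S_\delta)\det(S_\delta^{-1}+G^*N_\delta G)=\det(I+S_\delta G^*N_\delta G).
\]
Letting $\delta\to0$ yields $H(\widehat G)\le H'(\widehat G)$ for every $G$. By \eqref{eq:homog} and continuity, $H\le H'$ everywhere.

\end{document}
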